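\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\th{\theta}
\newcommand{\head}[1]{\vspace{0.5cm}\begin{center}{\bf #1}\end{center}\vspace{0.2cm}}
\newcommand{\stm}[1]{\medskip{\bf #1}\ }
\newcommand{\pf}{\smallskip\noindent{\bf Proof}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}

\begin{document}

\begin{center}
{\Large \bf Sharp sample size thresholds for empirical Bayes estimation
in the Borel--Tanner model under strongly asymmetric LINEX loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf ABSTRACT}\ We find the number $n$ of past observations needed
for empirical Bayes estimation of the Borel--Tanner reproduction parameter when
the LINEX asymmetry $\gamma$ tends to infinity. The present observation has a
fixed number of ancestors, and the regret is maximized over all priors on
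$(0,1)$. With Yanev's auxiliary observations, which have $\gamma$ ancestors,
the minimax regret tends to zero if and only if $ne^{-\gamma}\to\infty$.
Without them the condition is $(\ln n-\kappa\gamma)/\gamma^{1/3}\to\infty$,
where $\kappa=2.2709\ldots$ is an explicit integral. Under this condition we
obtain the logarithmic asymptotics of the minimax regret and show that
nonparametric maximum likelihood attains it. For $\gamma\to-\infty$ the
threshold without auxiliary observations is $|\gamma|e^{|\gamma|}$.

\head{1. INTRODUCTION}

A Galton--Watson process with $r$ ancestors and Poisson$(\th)$ offspring has
total size $X(r)$ with the Borel--Tanner law
\begin{equation}\label{bt}
p(x|\th,r)=a_r(x)\th^{x-r}e^{-\th x},\qquad
a_r(x)=\frac{rx^{x-r-1}}{(x-r)!}\qquad (x=r,r+1,\ldots).
\end{equation}
In disease surveillance $X(r)$ is the size of an outbreak and $\th\le1$ is the
reproduction number, see Farrington et al.\ \cite{FKG}. Errors of opposite
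sign then have different costs, and Yanev \cite{Y} proposed estimating $\th$
under the LINEX loss $\ell(\gamma(\hat\th-\th))$, where $\ell(t)=e^t-t-1$.

Let $\th_1,\ldots,\th_{n+1}$ be independent draws from an unknown prior $G$.
We estimate $\th_{n+1}$ from the present observation $X_{n+1}(r)$ and the past
pairs
\[
(X_1(r),X_1(s)),\ \ldots,\ (X_n(r),X_n(s)).
\]
Given the parameters, all observations are independent, and those with index
$i$ have parameter $\th_i$. We call $X_i(s)$ an {\it auxiliary} observation.
The case $s=0$ is the usual empirical Bayes problem, with no auxiliary data.
The regret $S(G,\hat\th)$ is the Bayes risk of $\hat\th$ minus that of the
Bayes rule $\th_G$. The minimax regret is
\[
S_n(\gamma,s)=\inf_{\hat\th}\sup_G S(G,\hat\th).
\]
We allow all priors on $[0,1]$. Priors on $(0,1)$ give the same value, because
the regret of a fixed $[0,1]$-valued estimator is weakly continuous in $G$.

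For a fixed positive integer $\gamma$, Yanev \cite{Y} takes $s=\gamma$ and
builds an estimator from relative frequencies whose regret tends to zero for
each $G$. Auxiliary outbreaks with exactly $\gamma$ ancestors are a strong
requirement. It is natural to ask how large $\gamma$ may be, and what is lost
if the requirement is dropped. We answer both questions for the minimax regret.
If $r$ is fixed and $|\gamma|=|\gamma_n|\to\infty$, then
$S_n(\gamma,s)\to0$ if and only if
\[
\begin{array}{ll}
ne^{-\gamma}\to\infty, & \mbox{when $\gamma>0$ is an integer and $s=\gamma$ (Theorem 1);}\\[2pt]
ne^{-|\gamma|}/|\gamma|\to\infty, & \mbox{when $\gamma<0$ and $s=0$ (Theorem 2);}\\[2pt]
(\ln n-\kappa\gamma)/\gamma^{1/3}\to\infty,\quad & \mbox{when $\gamma>0$ and $s=0$ (Theorem 3).}
\end{array}
\]
Here
\begin{equation}\label{kappa}
\kappa=\int_0^1\left\{(\th e^{1-\th})^{1/2}+(\th e^{1-\th})^{-1/2}\right\}d\th
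=2.2709\ldots
\end{equation}
Theorem 1 also shows that no choice of $s$ improves the order $e^\gamma$, and
that this order is lost if $\gamma-s\to\infty$. Our main result is Theorem 3.
Besides the threshold, it gives $\ln S_n(\gamma,0)$ up to a factor $1+o(1)$
whenever $\gamma\to\infty$ and the minimax regret tends to zero.

For squared-error loss and $s=0$, Liang \cite{L} constructed an asymptotically
optimal series estimator and studied its rate of convergence. Yanev and Colson
\cite{YC} monotonized it. Polyanskiy and Wu \cite{PW1} found minimax regret
rates in the Poisson model. Kang et al.\ \cite{KPT} treated posterior means of
polynomial, smooth and analytic functions in the Poisson and normal models by
polynomial approximation. Those bounds concern absolute error for a fixed
function or smoothness class. LINEX loss requires small {\it relative} error
for the posterior mean of $e^{-\gamma\th}$, and we know of no earlier
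thresholds for growing $\gamma$.

We borrow several methods. The link between two-point bounds and linear
functionals goes back to Donoho and Liu \cite{DL}. Its use through convex
duality and complex analysis follows Polyanskiy and Wu \cite{PW2}. Bounding
regret by the Hellinger distance between marginals is the approach of Jiang and
Zhang \cite{JZ}, see also Chen and Wu \cite{CW}. A different weighted
approximation problem for the curve $|\th e^{1-\th}|=1$ was studied by Pritsker
and Varga \cite{PV}.

Section 2 contains Theorems 1 and 2. In Section 3 we solve the approximation
problem from which $\kappa$ arises. Theorem 3 is proved in Section 4, and
Section 5 gives numerical values.

\head{2. ESTIMATION UNDER STRONGLY ASYMMETRIC LOSS}

Throughout, $r\ge1$ is fixed and $\Gamma=|\gamma|\ge1$. The letters $c,C$
denote positive constants which depend at most on $r$ and on their subscripts.
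We index observations by $k=x-r$, and put $z=\th e^{1-\th}$ and
\[
b_k^{(s)}=\frac{s(s+k)^{k-1}e^{-s-k}}{k!},\qquad b_k=b_k^{(r)} .
\]
Then $p(r+k|\th,r)=b_kz^ke^{r(1-\th)}$. Lagrange's expansion (e.g., Corless et
al.\ \cite{C}) gives, for real $s>0$ and $0\le\th\le1$,
\begin{equation}\label{lagr}
\sum_{k\ge0}b_k^{(s)}z^k=e^{-s(1-\th)} .
\end{equation}
By Stirling's formula, and since Poisson probabilities with mean $t$ are at
most $Ct^{-1/2}$,
\begin{equation}\label{b}
b_k\asymp(k+1)^{-3/2},\qquad
\frac{b_k}{b_{k+j}}\le C+\frac{Cj^{3/2}}{(k+1)^{3/2}},\qquad
b_k^{(s)}\le \frac{Cs}{(s+k)^{3/2}} .
\end{equation}

Let $\th^\circ=1$ if $\gamma>0$ and $\th^\circ=0$ if $\gamma<0$. The function
$f=e^{\gamma(\th^\circ-\th)}$ takes values in $[1,e^\Gamma]$. Set
\[
m_G(k)=\int p(r+k|\th,r)\,dG,\qquad M_G(k)=\int f\,p(r+k|\th,r)\,dG .
\]
Thus $m_G(k)=b_k\mu_k$, where $\mu_k=\int z^ke^{r(1-\th)}dG\le e^r$ is
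nonincreasing in $k$. Conditioning on the present observation gives, as in
\cite{Y},
\begin{equation}\label{regret}
\begin{gathered}
\th_G(k)=\th^\circ+\gamma^{-1}\ln\{m_G(k)/M_G(k)\},\\
S(G,\hat\th)=\sum_k m_G(k)\,E\,\ell\big(\gamma(\hat\th(k)-\th_G(k))\big).
\end{gathered}
\end{equation}
Given estimates $\hat m,\hat M\ge0$, we shall use the rule
\begin{equation}\label{rule}
\hat\th(k)=\th^\circ+\gamma^{-1}\ln\langle \hat m(k)/\hat M(k)\rangle ,
\end{equation}
where $\langle t\rangle$ is the point of $[e^{-\Gamma},1]$ nearest to $t$, and
$\hat m/0=\infty$. The first lemma bounds one term of its regret.

\stm{Lemma 1}{\it Let $0<m\le M\le e^\Gamma m$ and $\hat m,\hat M\ge0$. Suppose
$|\hat M-M|\le\varepsilon(M+\hat M)+d$ with $0\le\varepsilon\le1/4$ and
$d\ge0$. Then $y=(M/m)\langle\hat m/\hat M\rangle$ satisfies}
\[
m\,\ell(\ln y)\le C\left\{m\varepsilon^2+\frac{d^2}{M+\hat M}
+\Gamma\frac{(m-\hat m)^2}{m+\hat m}\right\}.
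\]

\pf Put $\alpha=|M-\hat M|/(M+\hat M)$ and $\beta=|m-\hat m|/(m+\hat m)$. The
number $y$ lies between $1$ and $y_0=(M/m)(\hat m/\hat M)$, and
$e^{-\Gamma}\le y\le M/m$. If $\alpha,\beta\le1/2$, then
$\ell(\ln y)\le C(\alpha^2+\beta^2)$ and
$m\alpha^2\le2m\varepsilon^2+2d^2/(M+\hat M)$, which gives the claim.

Now let $\max(\alpha,\beta)>1/2$. The expression in braces is at least
$(M+\hat M)/16$ if $\alpha>1/2$, and at least $\Gamma(m+\hat m)/4$ if
$\beta>1/2$. For $y\ge1$ we have $m\ell(\ln y)\le my$. This is always at most
$M$, and it is at most $3\hat m$ if $\alpha\le1/2$. For $y<1$ we have
$m\ell(\ln y)\le -m\ln y$. This is always at most $\Gamma m$, and it is at most
$m/y_0\le3\hat M$ if $\beta\le1/2$. All cases are covered. \eop

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Our lower bounds use Le Cam's
two-point argument in the following form.

\stm{Lemma 2}{\it Let $P_i$ be the law of one past pair under the prior $G_i$,
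$i=0,1$, and let $D=\Gamma|\th_{G_0}(0)-\th_{G_1}(0)|$. If
$H^2(P_0,P_1)\le\min(1,K/n)$, then $S_n(\gamma,s)\ge c_K\min(D,D^2)$.}

\pf Keep only the term $k=0$ in (\ref{regret}), for which
$m_{G_i}(0)\ge e^{-r}$. Since $\ell(t)\ge c\min(|t|,t^2)$, the two losses of
any estimate add up to at least $c\min(D,D^2)$. Finally,
$\sum\min(P_0^n,P_1^n)\ge\frac12(1-H^2/2)^{2n}\ge\frac12 4^{-K}$, see Tsybakov
\cite[Section 2.4]{T}. \eop

\stm{Theorem 1}{\it Let $\gamma=\gamma_n\to\infty$ through the integers. Then
$S_n(\gamma,\gamma)\to0$ if and only if $ne^{-\gamma}\to\infty$. Moreover, for
any integers $s=s_n\ge0$, the relation $S_n(\gamma,s)\to0$ implies
$ne^{-\max(\gamma,\,2\gamma-s)}\to\infty$.}

\pf For sufficiency we use a truncated form of the estimator in \cite{Y}. The
event $X_i(r)+X_i(\gamma)=r+\gamma+k$ has probability
$\rho_ke^{-\gamma}M_G(k)$, where
\[
\rho_k=\frac{a_{r+\gamma}(r+\gamma+k)}{a_r(r+k)}
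=\Big(1+\frac\gamma r\Big)\Big(1+\frac{\gamma}{r+k}\Big)^{k-1}\ge1 .
\]
Let $\hat M(k)$ be its relative frequency multiplied by $e^\gamma/\rho_k$, and
let $\hat m(k)$ be the relative frequency of $X_i(r)=r+k$. These estimates are
unbiased, with variances at most $e^\gamma M_G(k)/(n\rho_k)$ and $m_G(k)/n$.

Use (\ref{rule}) for $k\le\gamma^3$ and the estimate $0$ for $k>\gamma^3$. The
latter values contribute at most
$\gamma\sum_{k>\gamma^3}m_G(k)\le C\gamma^{-1/2}$ to the regret. The binomial
theorem gives $\rho_k\ge c\gamma^3$ for $k\ge4$, so
$\sum_{k\le\gamma^3}1/\rho_k\le C$. Lemma 1 with $\varepsilon=0$ now yields
$S_n(\gamma,\gamma)\le C(e^\gamma/n+\gamma^4/n+\gamma^{-1/2})$.

For necessity take $G_0=\delta_1$ and
$G_1=(1-e^{-\gamma})\delta_1+e^{-\gamma}\delta_0$, where $\delta_\th$ is a unit
point mass. When $\th=0$ the pair equals $(r,s)$, a value with
$P_0$-probability $e^{-r-s}$. Bounding $H^2$ by the $L^1$ distance and by the
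$\chi^2$ divergence, we get $H^2\le\min(2e^{-\gamma},e^{r+s-2\gamma})$. Also
$D\to\ln(1+e^r)$. By Lemma 2, $S_n(\gamma,s)$ stays away from zero along any
subsequence on which $ne^{-\max(\gamma,2\gamma-s)}$ is bounded. \eop

For negative $\gamma$, a series estimator of the kind used by Liang \cite{L}
attains the threshold.

\stm{Theorem 2}{\it Let $\gamma=\gamma_n\to-\infty$. Then $S_n(\gamma,0)\to0$
if and only if $n/(\Gamma e^\Gamma)\to\infty$.}

\pf By (\ref{lagr}), $f=e^\Gamma\sum_jb_j^{(\Gamma)}z^j$. Hence
$M_G(k)=\sum_jw_{kj}m_G(k+j)$, where by (\ref{b})
\[
0\le w_{kj}=e^\Gamma b_j^{(\Gamma)}b_k/b_{k+j}
\le Ce^\Gamma\{\Gamma^{-1/2}+\Gamma(k+1)^{-3/2}\}.
\]
With $\hat m$ as before, $\hat M(k)=\sum_jw_{kj}\hat m(k+j)$ is unbiased and
has variance at most $M_G(k)\sup_jw_{kj}/n$. Use (\ref{rule}) for
$k\le\Gamma^{3/2}$. By Lemma 1 these values contribute at most
$C\Gamma e^\Gamma/n$ to the regret. For larger $k$ use the estimate $1$, whose
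loss is at most $\Gamma(1-\th)$. Since $z\le e^{-(1-\th)^2/2}$, we have
$(1-\th)z^k\le k^{-1/2}$. These values therefore contribute at most
$C\Gamma\sum_{k>\Gamma^{3/2}}k^{-2}\le C\Gamma^{-1/2}$.

Conversely, let $G_i=(1-e^{-\Gamma})\delta_0+e^{-\Gamma}\delta_{1-i/\Gamma}$,
$i=0,1$. The inequality $p(x|\th,r)\le e^{r(1-\th)}p(x|1,r)$ gives
\[
H^2\le\sum|P_0-P_1|\le2e^{-\Gamma}(e^{r/\Gamma}-1)\le C/(\Gamma e^\Gamma).
\]
Since $M_{G_i}(0)/m_{G_i}(0)\to1+e^{-r-i}$, the number $D$ has a positive
limit, and Lemma 2 applies. \eop

\head{3. AN APPROXIMATION PROBLEM}

From now on $\gamma\ge1$ is real and $s=0$. The inverse of $\th\mapsto z$ is
$T(z)=\sum_{j\ge1}j^{j-1}e^{-j}z^j/j!$. On the closed unit disk $T$ is
continuous, $|T|\le1$ and $Te^{1-T}=z$. We regard $f=e^{\gamma(1-T(z))}$ as a
function on the disk.

Let $\cal H$ be the space of series $F(z)=\sum_jF_jz^j$ with real coefficients
and
\[
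\|F\|^2=\sum_{j\ge0}(j+1)^{3/2}F_j^2<\infty .
\]
Note that $|F|\le\sum|F_j|\le C\|F\|$ on the closed disk. Write
$|\cdot|_\infty$ for the supremum norm on $[0,1]$. We shall see that the regret
is governed by
\[
{\cal E}(\lambda)=\inf_{F\in\cal H}
\left\{|F/f-1|_\infty+e^{-\pi\lambda/2}\|F\|\right\}
\]
at $\lambda=\pi^{-1}\ln n$. The two terms correspond to relative bias and
standard deviation. The size of $\cal E$ is expressed through the function
\begin{equation}\label{Lambda}
\Lambda(v)=-T\Big(-\tan^2\frac v2\Big)
+\frac2\pi\int_0^1\arctan\{\omega(\th)\tan v\}\,d\th,\qquad 0\le v\le\frac\pi2,
\end{equation}
where $\omega(\th)=(z^{1/2}+z^{-1/2})/2$ and $\Lambda(\pi/2)=1-T(-1)$.

Let us substitute $z=\tanh^2(w/2)$, where $w=x+iv$ lies in the strip
$\Omega=\{|v|<\pi/2\}$. Analytic functions on the disk correspond to even
analytic functions on $\Omega$, and we use the same letter for both. The real
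axis is mapped onto $[0,1)$. Moreover, $dz/dw=\tanh(w/2)(1-z)$ and
$|1-z|=2/(\cosh x+\cos v)\asymp e^{-|x|}$.

Put $\tau(w)=1-T(z)$, so that $f=e^{\gamma\tau}$. The quotient
$(1-Te^{1-T})/(1-T)^2$ is continuous and has no zeros on the closed $z$-disk.
Hence $|1-T|\asymp|1-z|^{1/2}$. Since $T'=e^{T-1}/(1-T)$, we obtain
\begin{equation}\label{tau}
\re\tau\ge0,\qquad |\tau(w)|+|\tau'(w)|\le Ce^{-|x|/2}\qquad(w\in\Omega).
\end{equation}
The function $g(x)=\re\tau(x+i\pi/2)$ is even and integrable. Define
\[
\Psi(w)=\frac1\pi\int_{-\infty}^\infty g(y)\tanh(w-y)\,dy,\qquad
U(x,v)=\im\Psi(x+iv).
\]
Then $\Psi$ is odd, analytic in $\Omega$ and real on the real axis. For
$0<v<\pi/2$ we have $U(\cdot,v)=g*\Pi_v$, where
\[
\Pi_v(x)=\frac{\sin2v}{\pi(\cosh2x+\cos2v)}
\]
is the Poisson kernel. So $U$ is the bounded harmonic function in $0<v<\pi/2$
with boundary values $0$ on the lower edge and $g$ on the upper edge.

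\stm{Lemma 3}{\it The function $\Lambda$ is smooth on $[0,\pi/2]$, with
$\Lambda(0)=0$, $\Lambda'(0)=\kappa/\pi$ and
$c\sin2v\le\Lambda''(v)\le Cv$. Furthermore, $U(0,v)=\Lambda(v)$ and}
\begin{equation}\label{U}
U(x,v)\le\Lambda(v)-c\min(x^2,1)\sin2v\qquad(0\le v\le\pi/2).
\end{equation}

\pf The bounded harmonic function $\re\tau-U$ equals $\tau(x)$ on the lower
edge and $0$ on the upper edge. Its value at $iv$ is therefore
$\int\tau(x)\Pi_{\pi/2-v}(x)dx$. The set $\{x:\tau(x)>1-\th\}$ is the interval
$(-a,a)$ with $\tanh a=1/\omega(\th)$. The integral of $\Pi_{\pi/2-v}$ over it
is $(2/\pi)\arctan(\tanh a\cot v)$. Thus
\[
U(0,v)=1-T\Big(-\tan^2\frac v2\Big)
-\frac2\pi\int_0^1\arctan\frac{\cot v}{\omega(\th)}\,d\th=\Lambda(v).
\]
This formula is smooth near $\pi/2$, because $\omega\ge1$ and $T$ is analytic
at $-1$. The function $\im\Psi(iv)$ is smooth and odd on $(-\pi/2,\pi/2)$.
Hence $\Lambda$ is smooth and $\Lambda''(v)\le Cv$. Dominated convergence in
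(\ref{Lambda}) gives $\Lambda'(0)=(2/\pi)\int\omega\,d\th=\kappa/\pi$.

Next we show that $g$ strictly decreases on $(0,\infty)$. As $x$ increases from
$0$ along the upper edge, $z=e^{i\phi}$ with $\phi$ decreasing from $\pi$ to
$0$. If $T(z)$ is real, then so is $z$. Since $T'(0)>0$, it follows that
$\im T>0$ when $\im z>0$. Hence
$\frac{d}{d\phi}\re T(e^{i\phi})=-\im T/|1-T|^2<0$, as required.

Consequently, for $x\ge0$,
\[
-U_x(x,v)=\int_0^\infty|g'(y)|\{\Pi_v(y-x)-\Pi_v(y+x)\}\,dy ,
\]
with a nonnegative integrand. We have $-\Pi_v'\ge c\sin2v$ on $[1,4]$.
Restricting the integral to $2\le y\le3$ gives $-U_x\ge cx\sin2v$ for
$0\le x\le1$. This proves (\ref{U}), and also
$\Lambda''(v)=-U_{xx}(0,v)\ge c\sin2v$. \eop

Put $J(v)=v\Lambda'(v)-\Lambda(v)=\int_0^vt\Lambda''(t)dt$. By Lemma 3,
\begin{equation}\label{cubic}
\Lambda(v)-\kappa v/\pi\asymp v^3,\qquad J(v)\asymp v^3,\qquad 0\le J'(v)\le Cv^2 .
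\end{equation}
Let $u=u(\lambda)$ maximize the strictly concave function
$q(v)=\lambda v-\gamma\Lambda(v)$ on $[0,\pi/2]$, and let
$Q=Q(\lambda)=q(u)\ge0$. Then
\begin{equation}\label{Q}
Q(\lambda')\ge Q(\lambda)+u(\lambda)(\lambda'-\lambda),\qquad Q\ge\gamma J(u),
\end{equation}
and $Q=\gamma J(u)$ if $u<\pi/2$. Finally, set
\[
A(w)=\exp\{i\lambda w-i\gamma\Psi(w)\}.
\]
We have $A(-w)=1/A(w)$, and $|A|=e^{-\lambda v+\gamma U}\le e^{-q(v)}$ for
$v\ge0$. On the real axis $|A|=1$, and on the upper edge
$|A|=e^{-\pi\lambda/2}|f|$.

The next lemma constructs an approximation of $f$. It removes small jumps by
Cauchy integrals, a device familiar from Riemann--Hilbert problems (e.g., Deift
and Zhou \cite{DZ}).

\stm{Lemma 4}{\it If $Q=Q(\lambda)$ exceeds a certain absolute constant, then
there is $F\in\cal H$ with}
\[
|F/f-1|_\infty\le CQe^{-Q},\qquad \|F\|\le C\gamma^2Qe^{-Q}e^{\pi\lambda/2}.
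\]

\pf {\it Step 1: Cauchy integrals.} Let $h=u/Q$, $v_0=u-h/2$ and
$B=\{u-h<v<u\}$. By concavity, $q\ge0$ on $[0,u]$ and $q\ge Q-1$ on $[u-h,u]$.
We claim that, for $u-h<v<u$ and real $x_0$,
\begin{equation}\label{L1}
\int|A(x+iv)|e^{-(x-x_0)^2}dx\le Cue^{-Q}.
\end{equation}
This is clear if $u\ge\pi/4$. Otherwise (\ref{U}) bounds the integral by
$Ce^{-Q}(\gamma u)^{-1/2}$. Since $1\le Q=\gamma J(u)\le C\gamma u^3$, we have
$(\gamma u)^{-1/2}\le Cu$, and (\ref{L1}) follows.

Let $\varphi$ be analytic in $B$ with $|\varphi|\le3|A|$. For $w\in\Omega$ off
the line $v=v_0$ put
\[
\varphi^*(w)=\frac1{2\pi i}\int_{\im t=v_0}\varphi(t)\frac{e^{-(t-w)^2}}{t-w}\,dt .
\]
For $w$ above the line, move the contour down by $h/4$. For $w$ below the line,
move it up by $h/4$. By (\ref{L1}), $|\varphi^*|\le Cue^{-Q}/h=CQe^{-Q}$. Both
branches continue analytically across the line, and by the residue theorem the
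upper branch minus the lower branch is $\varphi$. Thus
${\cal K}\varphi(w)=\varphi^*(w)+\varphi^*(-w)$ is even, analytic off the lines
$v=\pm v_0$, bounded by $CQe^{-Q}$, and has jump $\varphi$ across $v=v_0$. We
take $Q$ so large that $|{\cal K}\varphi|\le1/10$ for all such $\varphi$, and
$|A|\le1/2$ in $B$.

{\it Step 2: an approximation of $1$.} Let $Y_0$ equal $1/A$ for $v>v_0$,
$A+1/A$ for $|v|<v_0$, and $A$ for $v<-v_0$. Put
\[
Y=Y_0\exp\{{\cal K}\ln(1+A^2)\}.
\]
The jumps cancel, so $Y$ is even and analytic in $\Omega$. Moreover,
$|Y|\le3/|A|$ for $v\ge0$, and $|1/Y|\le3|A|$ in $B$. We may therefore define
\[
Z={\cal I}_{\{|v|<v_0\}}+Y\,{\cal K}(1/Y),
\]
where $\cal I$ denotes an indicator. The jumps cancel again, and $Z$ is even,
bounded and analytic in $\Omega$. With $\eta=CQe^{-Q}\le1/2$ we have
\[
|Z-1|\le\eta\quad(v=0),\qquad |Z|\le\eta/|A|\quad(v\ge v_0).
\]
The bounded harmonic function $\ln|f/A|$ is at most $\gamma$ on the real axis
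and equals $\pi\lambda/2$ on the upper edge. Since $Q>0$, we have
$\pi\lambda/2>\kappa\gamma/2\ge\gamma$. Hence
$|fZ|\le N:=\eta e^{\pi\lambda/2}$ for $v\ge v_0$. By evenness and the three
lines theorem, $|fZ|\le N$ throughout $\Omega$. At $w=0$ this gives
$e^\gamma\le2N$.

{\it Step 3: smoothness at the boundary.} Let $\rho=1-1/(2\gamma)$ and
$F(w)=1+(f(w)-1)Z(\rho w)$. On the real axis $|F-f|\le\eta f$. Write
\[
F(w)-1=(1-e^{-\gamma\tau(w)})\cdot\frac{f(w)}{f(\rho w)}\cdot(fZ)(\rho w).
\]
By (\ref{tau}), the first factor and its derivative are bounded by
$C\gamma e^{-|x|/2}$. Also
$\gamma|\tau(w)-\tau(\rho w)|\le C|w|e^{-|x|/4}\le C$, so the second factor is
bounded by $C$ and its derivative by $C\gamma$. The third factor is bounded by
$N$, and its derivative by $C\gamma N$, by Cauchy's inequality. Thus
$|dF/dw|\le C\gamma^2Ne^{-|x|/2}$. In the variable $z$ this reads
$|z||F'(z)|^2\le C\gamma^4N^2/|1-z|$. Since
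$\int_0^1t^{2j-1}(1-t)^{-1/2}dt\asymp j^{-1/2}$, Parseval's identity gives
\begin{align*}
\sum_{j\ge1}j^{3/2}|F_j|^2
&\le C\int_0^1\!\!\int_0^{2\pi}\frac{t|F'(te^{i\phi})|^2}{\sqrt{1-t}}\,d\phi\,dt\\
&\le C\gamma^4N^2\int_0^1\frac{\ln(2/(1-t))}{\sqrt{1-t}}\,dt\le C\gamma^4N^2 .
\end{align*}
Also $|F_0|\le2e^\gamma\le4N$. Replacing the coefficients by their real parts
preserves both required bounds. \eop

We now show that the exponent $Q$ cannot be improved.

\stm{Lemma 5}{\it For each $\beta>0$ there is $c_\beta>0$ such that
${\cal E}(\lambda)\ge c_\beta e^{-(1+\beta)Q(\lambda)}$ for all $\lambda\ge0$,
provided that $\gamma$ exceeds a constant depending on $\beta$.}

\pf It suffices to prove, for $0<\beta<1$, that
\begin{equation}\label{goal}
-\ln{\cal E}(\lambda)\le(1+C\beta)Q(\lambda)+C_\beta .
\end{equation}
Let $u_1=\pi/(2+6\beta)$, and let $K$ be a large constant depending on $\beta$.
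Assume first that $Q\ge K$ and $u\le u_1$. Then $\lambda=\gamma\Lambda'(u)$ and
$Q=\gamma J(u)$. Fix $F\in\cal H$ and put
$\varepsilon=|F/f-1|_\infty+e^{-\pi\lambda/2}\|F\|$. Define
\[
\chi(w)=\frac{e^{-i\gamma\Psi(w)}}{(1-iw/u)^2},\qquad
\hat\chi(\xi)=\int\chi(x)e^{i\xi x}dx .
\]
The integral of $|1-iw/u|^{-2}$ over any horizontal line with $v\ge0$ is at
most $\pi u$. Moving the contour and using (\ref{U}), we get
\begin{equation}\label{F1}
|\hat\chi(\xi)|\le\pi u\,e^{\gamma\Lambda(v)-\xi v}\qquad(0\le v<\pi/2).
\end{equation}
Next write $\chi=(1-F/f)\chi+(F/f)\chi$. Estimate the first term on the real
axis. For the second, let the contour approach the upper edge, where
$|e^{-i\gamma\Psi}|=|f|$ and $|F|\le C\varepsilon e^{\pi\lambda/2}$. By
dominated convergence,
\begin{equation}\label{F2}
|\hat\chi(\xi)|\le Cu\varepsilon\qquad(\xi\ge\lambda).
\end{equation}

Let $h=\beta u$, $v_1=u+h$ and $v_2=u+2h<\pi/2$. Fourier inversion on the line
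$v=v_1$ gives
\[
\frac19e^{\gamma\Lambda(v_1)}\le|\chi(iv_1)|
\le\frac1{2\pi}\int|\hat\chi(\xi)|e^{\xi v_1}d\xi .
\]
By (\ref{F1}) with $v=u$, the integral over $\xi<\lambda$ is at most
\[
(\pi/\beta)e^{\gamma\Lambda(u)+\gamma h\Lambda'(u)}
\le(\pi/\beta)e^{\gamma\Lambda(v_1)-c_\beta\gamma u^3},
\]
because $\Lambda''\ge c_\beta u$ on $[u,v_1]$. Since $\gamma u^3\ge cK$, this
is less than $e^{\gamma\Lambda(v_1)}/9$ when $K$ is large.

For $\xi\ge\lambda$ use the smaller of the bounds (\ref{F2}) and (\ref{F1})
with $v=v_2$. If $\xi_0$ solves $\varepsilon=e^{\gamma\Lambda(v_2)-\xi_0v_2}$,
we obtain
\[
e^{\gamma\Lambda(v_1)}\le Cu\varepsilon e^{\xi_0v_1}(1/v_1+1/h)
\le C_\beta\,\varepsilon^{h/v_2}e^{\gamma\Lambda(v_2)v_1/v_2}.
\]
By the convexity of $\Lambda$ and (\ref{cubic}), it follows that
\[
-\ln\varepsilon-C_\beta\le\gamma\,\frac{v_1\Lambda(v_2)-v_2\Lambda(v_1)}{h}
\le\gamma J(v_2)\le(1+C\beta)\gamma J(u).
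\]
This proves (\ref{goal}) in the present case.

For the remaining cases, take $\gamma$ so large that $\gamma J(u_1)\ge K$. If
$Q(\lambda)<K$, increase $\lambda$ until $Q=K$, and use the fact that $\cal E$
is nonincreasing. If $\lambda>\lambda_1=\gamma\Lambda'(u_1)$, then
${\cal E}(\lambda)\ge e^{-\pi(\lambda-\lambda_1)/2}{\cal E}(\lambda_1)$ by
definition, while (\ref{Q}) gives
$\pi(\lambda-\lambda_1)/2\le(1+3\beta)\{Q(\lambda)-Q(\lambda_1)\}$. So
(\ref{goal}) at $\lambda_1$ implies (\ref{goal}) at $\lambda$. \eop

The last lemma of this section concerns $\pi\lambda<\kappa\gamma$.

\stm{Lemma 6}{\it If $\pi\lambda=\kappa\gamma-t\gamma^{1/3}\ge0$ with $t>0$,
then every $F\in\cal H$ satisfies}
\[
e^{-\gamma}|F(0)|\le Ce^{-ct^{3/2}}\left\{|F/f|_\infty+e^{-\pi\lambda/2}\|F\|\right\}.
\]

\pf Normalize the expression in braces to $1$. The function $AF/f$ is bounded
in $0<v<\pi/2$, with modulus at most $C$ on both edges. Hence
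$\ln|F/f|\le C+\lambda v-\gamma U$ there. Since $\Psi'$ is even and
$\Psi'(0)=\kappa/\pi$, we have $U\ge v(\kappa/\pi-C|w|^2)$ for $|w|\le1$,
$v\ge0$.

Consider the circle $|w|=c_0t^{1/2}\gamma^{-1/3}$ with $c_0$ small. Its radius
is at most $1$, because $t\le\kappa\gamma^{2/3}$. On its upper half, and by
evenness on all of it, $\ln|F/f|\le C-|v|t\gamma^{1/3}/(2\pi)$. The mean value
inequality for the subharmonic function $\ln|F/f|$ finishes the proof. \eop

\head{4. ASYMPTOTIC OPTIMALITY WITHOUT AUXILIARY DATA}

Let $\hat G$ be a nonparametric maximum likelihood estimator (Kiefer and
Wolfowitz \cite{KW}), that is, a measurable maximizer of
$\prod_{i\le n}m_G(X_i(r)-r)$ over the weakly compact set of priors on $[0,1]$.
Let $\th_{\hat G}$ be the rule (\ref{rule}) with $\hat m=m_{\hat G}$ and
$\hat M=M_{\hat G}$.

\stm{Lemma 7}{\it If $n\ge3$, $F\in\cal H$ and
$|F/f-1|_\infty\le\varepsilon\le1/4$, then}
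\[
\sup_GS(G,\th_{\hat G})\le C\left\{\varepsilon^2+\|F\|^2(\ln n)^3/n\right\}.
\]

\pf Write $m=m_G$, $M=M_G$ and $\hat m(k)=b_k\hat\mu_k$. We have
$|M(k)-b_k\sum_jF_j\mu_{k+j}|\le\varepsilon M(k)$, and similarly for $\hat G$.
So Lemma 1 applies with $d_k=b_k|\sum_jF_j(\mu_{k+j}-\hat\mu_{k+j})|$.

Let $y_k=|m(k)-\hat m(k)|/\{m(k)+\hat m(k)\}^{1/2}$, with $0/0=0$. Then
$\sum y_k^2\le2H^2$, where $H=H(m,\hat m)$. Since $M+\hat M\ge m+\hat m$ and
$\mu_k+\hat\mu_k$ is nonincreasing, (\ref{b}) and the Cauchy--Schwarz
inequality give
\[
\frac{d_k}{\{M(k)+\hat M(k)\}^{1/2}}
\le\sum_j|F_j|\Big(\frac{b_k}{b_{k+j}}\Big)^{1/2}y_{k+j}
\le C\sum_j|F_j|y_{k+j}+\frac{C\|F\|H}{(k+1)^{3/4}} .
\]
By Minkowski's inequality the right side has $\ell^2$ norm at most $C\|F\|H$.
Since $\gamma\le CF_0^2$, Lemma 1 yields
$S(G,\th_{\hat G})\le C\{\varepsilon^2+\|F\|^2EH^2\}$.

It remains to show that $EH^2\le C(\ln n)^3/n$. We use a standard bracketing
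argument (cf.\ Wong and Shen \cite{WS}). For any prior $G'$, the function
$t\mapsto\int z^te^{r(1-\th)}dG'$ is analytic and bounded by $e^r$ in
$\re t>0$. On each block $[2^i,2^{i+1})$ with $1\le2^i\le n^2$, expand it in
powers of $t/t_i-1$, where $t_i=3\cdot2^{i-1}$. The coefficients are bounded by
$e^r$, and $|t/t_i-1|\le1/3$ on the block.

Classify the priors by $\mu_0$ and by the first $\lceil\ln n\rceil$
coefficients on each block, all rounded to multiples of $1/n$. There are at
most $\exp\{C(\ln n)^3\}$ classes. Within a class, each $\mu_k$ with $k\le n^2$
varies by at most $C/n$. Also $\sum_{k>n^2}b_k\le C/n$. Hence the pointwise
supremum $\bar m$ of the marginals in a class satisfies
$\sum_k(\bar m-m_{G'})\le C/n$ for every $G'$ in that class.

If the class contains $G'$ with $H^2(m,m_{G'})\ge t$, then
$H^2(m,\bar m)\ge t/2-C/n$, and so $\sum(m\bar m)^{1/2}\le1-t/4+C/n$. The
estimator $\hat G$ can belong to this class only if
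$\prod_{i\le n}(\bar m/m)^{1/2}(X_i(r)-r)\ge1$. By Markov's inequality this has
probability at most $e^{C-nt/4}$. Therefore
$P(H^2\ge t)\le\exp\{C(\ln n)^3-nt/4\}$, which gives the bound on $EH^2$. \eop

We can now prove the main result.

\stm{Theorem 3}{\it Let $r$ be fixed and $\gamma=\gamma_n\to\infty$. With
$\kappa$ and $\Lambda$ given by (\ref{kappa}) and (\ref{Lambda}), put
\[
t_n=\frac{\ln n-\kappa\gamma}{\gamma^{1/3}},\qquad
I_n=2\max_{0\le v\le\pi/2}\left\{\frac v\pi\ln n-\gamma\Lambda(v)\right\}.
\]

(a) $S_n(\gamma,0)\to0$ if and only if $t_n\to\infty$.

(b) If $t_n\to\infty$, then $I_n\to\infty$, and both $S_n(\gamma,0)$ and
$\sup_GS(G,\th_{\hat G})$ are of the form $\exp\{-(1+o(1))I_n\}$.

(c) If $t_n\to-\infty$, then $S_n(\gamma,0)\ge c|t_n|^{3/2}$ for large $n$. In
particular, if $\limsup\gamma^{-1}\ln n<\kappa$, then
$S_n(\gamma,0)\asymp\gamma$, an order attained by the constant estimate $0$.}

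\pf Let $\lambda=\pi^{-1}\ln n$, so that $I_n=2Q$ with $Q=Q(\lambda)$. By
(\ref{cubic}),
\begin{equation}\label{window}
t_n/\pi-C\le q(\gamma^{-1/3})\le Q\le C\max(t_n,0)^{3/2}.
\end{equation}
Thus $Q\to\infty$ if and only if $t_n\to\infty$.

{\it Upper bound.} Let $t_n\to\infty$, and define $\lambda'$ by
$e^{\pi\lambda'}=n\gamma^{-4}(\ln n)^{-3}$. For large $n$ we have
$\gamma\le\ln n$. So (\ref{Q}) shows that $Q'=Q(\lambda')$ satisfies
$0\le Q-Q'\le Cu\ln\ln n$. If $\ln n\le5\gamma$, use $u\le C(Q/\gamma)^{1/3}$,
which follows from (\ref{cubic}) and (\ref{Q}). If $\ln n>5\gamma$, use
$Q\ge q(\pi/2)\ge(\ln n)/10$, which holds because $\Lambda(\pi/2)\le2$. In both
cases $Q-Q'\le CQ^{1/3}$. Lemma 4 at $\lambda'$ and Lemma 7 now give
\begin{equation}\label{upper}
\sup_GS(G,\th_{\hat G})\le C(Q')^2e^{-2Q'}=e^{-(2+o(1))Q}.
\end{equation}

{\it A pair of priors.} Let $\Delta_0,\Delta_1$ be nonnegative measures on
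$[0,1]$, each of mass at most $2$, such that
\begin{equation}\label{Delta}
\Big|\int F(z)\,d(\Delta_1-\Delta_0)\Big|\le n^{-1/2}\|F\|\qquad(F\in{\cal H}).
\end{equation}
Put $G_i=\frac14e^{-r(1-\th)}\Delta_i+\alpha_i\delta_1$, where
$\alpha_i\in[1/2,1]$ makes the total mass one. Then
\[
m_{G_i}(k)=b_k\Big(\alpha_i+\frac14\int z^kd\Delta_i\Big),\qquad
M_{G_i}(0)=b_0\Big(\alpha_i+\frac14\int f\,d\Delta_i\Big).
\]
Let $\nu_k=\int z^kd(\Delta_1-\Delta_0)$. By (\ref{Delta}),
$\sum(k+1)^{-3/2}\nu_k^2\le1/n$. By (\ref{lagr}) and (\ref{b}), it follows that
$|\alpha_1-\alpha_0|=\frac14|\sum b_k\nu_k|\le Cn^{-1/2}$. Since
$m_{G_0}(k)\ge b_k/2$, we get
\[
H^2(m_{G_0},m_{G_1})\le2\sum_kb_k(\alpha_1-\alpha_0+\nu_k/4)^2\le C/n .
\]
So Lemma 2 applies for large $n$, with
\begin{equation}\label{D}
D\ge\ln\frac{4\alpha_0+\int f\,d\Delta_1}{4\alpha_0+\int f\,d\Delta_0}-Cn^{-1/2}.
\end{equation}

{\it Proof of (a) and (b).} Give $C[0,1]\times{\cal H}$ the sum of the two
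norms, and consider the subspace
${\cal L}=\{(F/f,\,n^{-1/2}F):F\in{\cal H}\}$. The distance from $(1,0)$ to
$\cal L$ is ${\cal E}={\cal E}(\lambda)\le1$. By the Hahn--Banach and Riesz
theorems there is a signed measure $\sigma=\sigma^+-\sigma^-$ of total
variation at most $1$ with
\[
\sigma([0,1])={\cal E},\qquad
\Big|\int(F/f)\,d\sigma\Big|\le n^{-1/2}\|F\|\quad(F\in{\cal H}).
\]
Take $\Delta_1=\sigma^+/f$ and $\Delta_0=\sigma^-/f$. Then (\ref{Delta}) holds,
and (\ref{D}) gives $D\ge c{\cal E}-Cn^{-1/2}$.

If $|F/f-1|_\infty\le1/2$, then $\|F\|\ge e^\gamma/2$. Therefore
$n^{1/2}{\cal E}\ge\frac12\min(n^{1/2},e^\gamma)\to\infty$, and
$D\ge c{\cal E}$ for large $n$. Lemmas 2 and 5 show that, for every $\beta>0$
and all large $n$,
\[
S_n(\gamma,0)\ge c\,{\cal E}^2\ge c_\beta e^{-2(1+\beta)Q}.
\]
Together with (\ref{window}) and (\ref{upper}), this proves (a) and (b).

{\it Proof of (c).} Let $V=\exp(c_1|t_n|^{3/2})$ with $c_1>0$ small. For large
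$n$ we have $|t_n|\le\kappa\gamma^{2/3}$, so $V\le e^\gamma$. By Lemma 6, the
functional $(F/f,n^{-1/2}F)\mapsto Ve^{-\gamma}F(0)$ has norm at most $1$ on
$\cal L$ for large $n$. Extending it, we find $\sigma$ of total variation at
most $1$ such that
\[
\Big|Ve^{-\gamma}F(0)-\int(F/f)\,d\sigma\Big|\le n^{-1/2}\|F\|\qquad(F\in{\cal H}).
\]
The measures $\Delta_1=Ve^{-\gamma}\delta_0+\sigma^-/f$ and
$\Delta_0=\sigma^+/f$ have mass at most $2$ and satisfy (\ref{Delta}). Moreover,
$\int f\,d\Delta_1\ge V$ and $\int f\,d\Delta_0\le1$. By (\ref{D}),
$D\ge c_1|t_n|^{3/2}-C$, and Lemma 2 gives the lower bound. Finally, the
estimate $0$ has loss $\ell(-\gamma\th)\le\gamma$. \eop

\head{5. NUMERICAL EXAMPLES}

Expanding the exponentials in (\ref{kappa}) and integrating term by term gives
$\kappa\approx0.82137+1.44956=2.27093$. Table 1 compares the leading terms of
the three thresholds. The entries omit the diverging factors required by the
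theorems, so they indicate growth only.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c||c|c|c|}\hline
Scheme & Leading term & $|\gamma|=3$ & $|\gamma|=5$ & $|\gamma|=10$\\ \hline\hline
$\gamma>0$, $s=\gamma$ & $e^\gamma$ & 20 & 148 & $2.2\cdot10^4$\\ \hline
$\gamma<0$, $s=0$ & $|\gamma|e^{|\gamma|}$ & 60 & 742 & $2.2\cdot10^5$\\ \hline
$\gamma>0$, $s=0$ & $e^{\kappa\gamma}$ & 909 & $8.5\cdot10^4$ & $7.3\cdot10^9$\\ \hline
\end{tabular}
\caption{Leading terms of the sample size thresholds.}
\end{center}
\end{table}

Suppose next that $\gamma^{-1}\ln n\to\nu\in(\kappa,\infty)$. By Theorem 3(b),
\[
S_n(\gamma,0)=n^{-\alpha(\nu)+o(1)},\qquad
\alpha(\nu)=2\max_{0\le v\le\pi/2}\{v/\pi-\Lambda(v)/\nu\}.
\]
By (\ref{cubic}), $\alpha(\nu)\asymp(\nu-\kappa)^{3/2}$ as $\nu$ decreases to
$\kappa$. The maximizer reaches $\pi/2$ at $\nu=\pi\Lambda'(\pi/2)\approx3.24$.
From there on $\alpha(\nu)=1-\kappa_1/\nu$, where
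$\kappa_1=2-2T(-1)\approx2.557$. For example, $\alpha(4)\approx0.36$ and
$\alpha(10)\approx0.74$.

The constant $\kappa_1$ also explains why the method of Theorem 2 does not
reach the threshold for positive $\gamma$. If $f=\sum f_jz^j$, the unbiased
series estimate of $M_G(0)$ is $b_0\sum_jf_j\hat m(j)/b_j$. Under $G=\delta_1$
it has mean $b_0$ and variance $b_0^2(\sum f_j^2/b_j-1)/n$. Since
$\|f\|\ge c|f(-1)|$, this variance is at least $ce^{\kappa_1\gamma}/n$ for large
$\gamma$. It diverges when $\kappa<\nu<\kappa_1$, although the regret of
$\th_{\hat G}$ then tends to zero uniformly in $G$.

\end{document}
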